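# Universal Facets and Quadratic Chvátal Rank for the General Factor Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carr and Parekh gave a 1/2-integral relaxation for general factors with gaps of length at most one, and asked about the remaining facets of the integer hull. We show that these facets are universal, already when the graph is cubic and only degree 1 is forbidden. We also show that on $m$ edges of unit capacity the relaxation has worst-case Chvátal rank $\Theta(m^2)$, the largest order possible in the unit cube. In the cubic case the rank can be $\Omega(m^{3/2})$.

## 1 Introduction

In the *general factor problem* each vertex $v$ of a graph comes with a set $A_v$ of admissible degrees, and we look for a subgraph, possibly of minimum cost, in which every degree is admissible. We assume throughout that the gaps have length at most one, so that successive elements of $A_v$ differ by at most two. Lovász [14] developed the structure theory of this case, Cornuéjols [4] solved the decision problem, and Sebő [19] refined both for general antifactors. The weighted problem is now also known to be in P. Szabó [22] treated sets whose gaps have a common parity, using Pap's work [16] on restricted 2-matchings. Dudycz and Paluch [8] solved the general case (see also Kobayashi [13]), and Shao and Xu [20] gave a strongly polynomial algorithm.

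Carr and Parekh [3] approached the problem through its polytope. They proved that a natural relaxation $\mathcal{GF}$ is 1/2-integral, and they strengthened it with blossom inequalities obtained by rounding. For matchings, one round of such cuts completes the description. For general factors they reported further facets, whose coefficients appeared to grow with the instance, and asked for a characterization of them. They singled out the *antifactor* case, in which degree 1 is the only forbidden value, as already unresolved. Since the problem is tractable and the relaxation is 1/2-integral, one might expect a few more rounds of rounding, or a few more families of inequalities, to suffice.

Our main result is that $\mathcal{GF}$ can be as far from its integer hull, in terms of Chvátal rank, as any polytope in the unit cube, up to a constant factor. We work with unit capacities and write $m$ for the number of edges.

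- **Rank (Theorem 10).** The largest Chvátal rank of $\mathcal{GF}$ is $\Theta(m^2)$. The lower bound needs only two vertices whose degree sets have gaps. These two have degree $\Theta(\sqrt m)$, and the rest of the graph is bipartite. For antifactors of cubic graphs we obtain $\Omega(m^{3/2})$. Both bounds persist if we first add all valid inequalities with integer coefficients at most $2^{\delta m}$ in absolute value, for a constant $\delta>0$.
- **Facets (Theorem 4, Corollaries 5 and 6).** Every rational cone $\{y\ge0: My=0\}$ is realized by the valid inequalities tight at one point of the antifactor polytope of a cubic graph. The size of the graph is linear in that of $M$. Hence any positive integer vector occurs, up to scaling, among the slacks of a facet. Coefficients of size $2^{\Omega(m)}$ are unavoidable, and membership is P-complete.
- **Dichotomy (Theorem 11).** Fix a family of degree sets that contains $\{1\}$. If all its members are intervals or parity intervals, the coefficients are bounded and the rank is $O(m)$. Any other member brings universality and rank $\Omega(m^{3/2})$.

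The upper bound $O(m^2)$ is due to Del Pia [6], who improved a bound of Eisenbrand and Schulz [10]. Our contribution is the lower bound. Rothvoß and Sanità [17] proved that quadratic rank occurs in the cube, for the convex hull of a semi-random 0/1 knapsack polytope and one fractional point. For $\mathcal{GF}$ the best earlier bound that we know of is linear. It follows from the work of Buresh-Oppenheim et al. [2] on Tseitin formulas, which are general factor instances with parity constraints. Nägele, Nöbel and Zenklusen [15] recently found facets with coefficients of linear size for a different tractable problem, odd-red bipartite perfect matching. The dividing line in our dichotomy is the one that Shao and Živný [21] identified for realizability by matching gadgets.

We borrow two ideas. From [17] we take the method of tracking a point on a segment through the closures, against a random normal vector. That a few commodities can encode arbitrary linear systems goes back to Itai [12] and to De Loera and Onn [5]. The new ingredients are a face of the factor polytope that selects one of three flows, and an encoding of linear systems on that face in which rounding errors must accumulate.

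### 1.1 Preliminaries

Graphs are loopless and may have parallel edges. We write $\delta(v)$ for the set of edges at $v$, $x(F)$ for $\sum_{e\in F}x_e$, and $\chi^F$ for the incidence vector of $F$. A *factor* is an edge set in which each vertex $v$ has degree in $A_v$. The *factor polytope* is the convex hull of the incidence vectors of the factors. The relaxation $\mathcal{GF}$ is given by $0\le x\le1$, by $\min A_v\le x(\delta(v))\le\max A_v$, and by

$$\sum_{e\in U}(1-x_e)+x(\delta(v)\setminus U)\ge1 \tag{1}$$

for each $U\subseteq\delta(v)$ such that $|U|\notin A_v$ and $\min A_v<|U|<\max A_v$. For antifactors of a cubic graph, $A_v=\{0,2,3\}$, and (1) says $x_e\le x_f+x_g$ whenever $\delta(v)=\{e,f,g\}$. A *parity interval* is a set $\{a,a+2,\dots,b\}$.

The *Chvátal closure* of a polytope $R$ is obtained by imposing $ax\ge\lceil\beta\rceil$ whenever $a$ is integral and $ax\ge\beta$ is valid for $R$. Let $R^{(t)}$ be the result of $t$ closures. The *rank* of $R$ is the least $t$ for which $R^{(t)}$ is the integer hull of $R$. For upper bounds we use three known facts.

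**(F1)** Every polytope in $[0,1]^m$ has rank $O(m^2)$ [6].

**(F2)** Let $R\subseteq[0,1]^m$ be a polytope. If $R$ has no integral point, its rank is at most $m$ [1]. Otherwise every inequality $ax\ge\beta$ with $a$ integral that is valid for the integer hull holds after $O(m+\|a\|_1)$ closures [10].

**(F3)** Let $M$ be an integer matrix in which the absolute values in each column sum to at most 2. For integral bounds, the integer hull of $\{l\le x\le u,\ b\le Mx\le b'\}$ is obtained by adding inequalities of the first closure whose coefficients lie in $\{0,\pm1\}$ [9], [18, Chapter 36].

We say that a polytope $Q$ *embeds* in a polytope $P$ if some injective affine map $x\mapsto Tx+t$, with $T$ and $t$ integral, takes $Q$ onto a face of $P$. This relation is transitive.

## 2 Developing a construction

We first show that two vertices with gaps can choose among three commodities. We then show how three commodities can express linear equations.

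### 2.1 Choosing one of three flows

A *network* is a loopless digraph with sources $s_1,s_2,s_3$, sinks $t_1,t_2,t_3$, and further *inner* nodes. No arc enters a source or leaves a sink, every arc has an inner end, and no node is isolated. An arc is *inner* if both of its ends are.

Fix an integer $k\ge1$. Let $Q_i$ be the set of nonnegative flows of value $k$ from $s_i$ to $t_i$ that avoid the other four terminals and send at most one unit through each inner node. By the integrality of flows, $Q_i$ is a 0/1 polytope. We record the commodity in two extra coordinates $(\lambda_1,\lambda_2)$ and set

$$Q:=\operatorname{conv}\big(Q_1\times\{(1,0)\}\ \cup\ Q_2\times\{(0,1)\}\ \cup\ Q_3\times\{(0,0)\}\big).$$

Let $S_k:=\{0,2,4,\dots,4k-2,\,4k-1\}$. In particular $S_1=\{0,2,3\}$.

**Lemma 1.** *For a network with $N$ arcs, $Q$ embeds in the factor polytope of an instance with $O(N+k)$ edges and the following properties. Two vertices $v_1,v_2$ have degree $4k-1$ and degree set $S_k$, and deleting them leaves a bipartite graph. One vertex has the set $\{k-1,k\}$. Every other set is $\{1\}$ or $\{k\}$.*

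*Proof.* Split each inner node $p$ into adjacent vertices $p^-$ and $p^+$, both with the set $\{1\}$. Each arc becomes an edge, attached to $p^-$ if it enters $p$ and to $p^+$ if it leaves $p$. Give $t_3$ the set $\{k-1,k\}$ and the other terminals the set $\{k\}$.

For $i=1,2$ add vertices $s_i',t_i'$ with the set $\{k\}$, and the vertex $v_i$. Join each of the pairs
$$s_is_i',\quad t_it_i',\quad v_is_i',\quad v_it_i',\quad v_is_3$$
by $k$ parallel edges, and join $v_i$ to $t_3$ by $k-1$ parallel edges. Without $v_1$ and $v_2$ the graph is bipartite, with the vertices $p^+,s_i,t_i'$ on one side.

The degrees of a factor have an even sum, so $\deg v_1+\deg v_2\equiv k-\deg t_3\pmod 2$. The only odd element of $S_k$ is $4k-1$. Hence every factor satisfies

$$\deg v_1+\deg v_2\ \ge\ (4k-1)(k-\deg t_3). \tag{2}$$

Consider a factor that is tight for (2). The degree conditions at $p^-$ and $p^+$ say that inflow equals outflow at $p$, and that both are at most one.

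If $\deg t_3=k$, then no edge at $v_1$ or $v_2$ is used. All edges $s_is_i'$ and $t_it_i'$ are then used, and the arcs of the factor form a point of $Q_3$.

If $\deg t_3=k-1$, then one vertex $v_i$ uses all of its edges and the other uses none. This saturates $s_3,t_3,s_i',t_i'$, and the arcs form a point of $Q_i$.

Conversely, each 0/1 point of $Q_1$, $Q_2$ or $Q_3$ extends in this way to a tight factor. The extension is affine with integral coefficients. The edge $p^-p^+$ receives one minus the inflow of $p$, the edges at $v_i$ receive $\lambda_i$, and the edges $s_is_i'$ and $t_it_i'$ receive $1-\lambda_i$. $\square$

When $k=1$ we have considerable freedom in the choice of degree sets.

**Lemma 2.** *Let $k=1$, and let the network have $N$ arcs.*

*(a) $Q$ embeds in the antifactor polytope of a cubic graph with $O(N)$ edges.*

*(b) Let $A$ be a degree set that is neither an interval nor a parity interval. Then $Q$ embeds in the factor polytope of an instance with $O(N)$ edges that uses only the sets $\{1\}$ and $A$. The constant depends on $A$.*

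*Proof.* We start from the instance of Lemma 1, in which every vertex other than $v_1,v_2$ has the set $\{1\}$ or $\{0,1\}$.

(a) Treat each $v\ne v_1,v_2$ as follows. As long as $v$ has two edges $e$ and $f$, move their ends from $v$ to a new vertex $w$, add an edge $g=wv$, and impose $x_g=x_e+x_f$. Eventually $v$ has a single edge, whose value is the original degree of $v$. Impose the value 1 on this edge if $A_v=\{1\}$. Finally, take a copy of $K_4$ with one edge subdivided, identify the subdividing vertex with $v$, and impose the value 1 on the seven edges of the copy.

The resulting graph is cubic. Each imposed equation is the tight form of an inequality of $\mathcal{GF}$, so the equations define a face of its antifactor polytope. The antifactors in this face are exactly the extensions of the original factors, and every new coordinate is a constant or a sum of old ones.

(b) Both 1 and 2 occur as differences of successive elements of $A$. So for some $a$ the set $A\cap[a,a+3]$ is $a+\{0,2,3\}$ or $a+\{0,1,3\}$. Give $v_1$ and $v_2$ the set $A$, and attach to each of them $a$ leaves with the set $\{1\}$. In the second case, also subdivide each of their three original edges by a vertex with the set $\{1\}$. This complements the three values seen by $v_i$.

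Next choose $a'$ with $a',a'+1\in A$. Give $t_3$ the set $\{1\}$, and join it to a new vertex that has the set $A$ and carries $a'$ leaves with the set $\{1\}$. The new edge at $t_3$ takes the value one minus the old degree of $t_3$. The new factors are in bijection with the old ones through an integral affine map. $\square$

### 2.2 Encoding equations

From now on the indices of commodities and of positions in a triple are taken modulo 3. A *potential* assigns a vector $\pi(p)\in\mathbb R^3$ to each inner node. For an inner arc $e=(p,q)$ we write $\Delta_i(e):=\pi_i(q)-\pi_i(p)$, and we call $e$ *$i$-tight* if $\Delta_i(e)=\max_l\Delta_l(e)$. The functions

$$\xi_\kappa:=\pi_{\kappa+1}-\pi_{\kappa+2}\qquad(\kappa=1,2,3)$$

satisfy $\xi_1+\xi_2+\xi_3=0$ at every node. This identity will carry out additions for us.

Certain inner arcs will be called *links*, and each link has a *class* $\kappa\in\{1,2,3\}$. The *defect* of a link $e=(p,q)$ of class $\kappa$ is

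$$|\xi_\kappa(q)-\xi_\kappa(p)|=|\Delta_{\kappa+1}(e)-\Delta_{\kappa+2}(e)|.$$

If the defect is zero and $\xi_{\kappa+2}=\pi_\kappa-\pi_{\kappa+1}$ does not increase along $e$, then $e$ is $i$-tight for both $i\ne\kappa$.

An *addition system* is a set of equations $y_j+y_{j'}=y_{j''}$ in variables $y_1,\dots,y_n$, where the indices need not be distinct. We put $y_0:=0$ and $y_{-j}:=-y_j$. The *web* of the system is a digraph whose nodes are the following triples $p=(p_1,p_2,p_3)$:

- the origin $o=(0,0,0)$;
- the six permutations of $(j,-j,0)$, for each $1\le j\le n$;
- the triple $(j,j',-j'')$, for each equation $y_j+y_{j'}=y_{j''}$.

For $-n\le s\le n$, the *hub* $h_\kappa(s)$ is the node with entries $s,-s,0$ in positions $\kappa,\kappa+1,\kappa+2$. If $p_{\kappa+2}=0$, then $p=h_\kappa(p_\kappa)$. Otherwise we join $p$ and $h_\kappa(p_\kappa)$ by a link of class $\kappa$. It is directed towards the hub if $p_{\kappa+2}>0$, and away from the hub if $p_{\kappa+2}<0$.

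The web contains the directed triangles

$$Z_j:\quad o\ \to\ (j,-j,0)\ \to\ (j,0,-j)\ \to\ o\qquad(1\le j\le n),$$

whose links have classes 3, 1 and 2, in this order. If $e_1,e_2,e_3$ are these links, then telescoping gives

$$\Delta_2(e_1)+\Delta_3(e_2)+\Delta_3(e_3)=\xi_1(h_1(j))-\xi_1(o). \tag{3}$$

**Lemma 3.** *(a) Let $\pi$ be a potential on a web, let $\rho$ be the sum of all defects, and put $y_j:=\xi_1(h_1(j))-\xi_1(o)$ for $1\le j\le n$. Then for every node $p$ and every $\kappa$,*
$$|\xi_\kappa(p)-\xi_\kappa(o)-y_{p_\kappa}|\le4\rho .$$
*Moreover, $y$ satisfies each equation of the system up to an error of $12\rho$.*

*(b) Let $y$ be a nonnegative solution of the system. The potential $\pi(p):=(0,-y_{p_3},y_{p_2})$ has $\xi_\kappa(p)=y_{p_\kappa}$ for all $p$ and $\kappa$. Every link of class $\kappa$ is $i$-tight for both $i\ne\kappa$.*

*Proof.* (a) Put $f_\kappa(s):=\xi_\kappa(h_\kappa(s))-\xi_\kappa(o)$, so that $f_\kappa(0)=0$. The numbers $\xi_\kappa(p)-\xi_\kappa(o)$ and $f_\kappa(p_\kappa)$ are equal if $p=h_\kappa(p_\kappa)$. Otherwise they differ by the defect of one link of class $\kappa$. Summing over $\kappa$ gives $|\sum_\kappa f_\kappa(p_\kappa)|\le\rho$.

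Applied to the permutations of $(s,-s,0)$, this yields $|f_\kappa(s)+f_\mu(-s)|\le\rho$ whenever $\kappa\ne\mu$. Choosing $\mu\notin\{1,\kappa\}$, we find that $f_\kappa(j)$ is within $2\rho$ of $f_1(j)=y_j$. It follows that $f_\kappa(-j)$ is within $3\rho$ of $-y_j$. This proves the first claim. For the second, sum the first over $\kappa$ at the node $(j,j',-j'')$.

(b) The formula for $\xi_\kappa$ follows from $y_{p_1}+y_{p_2}+y_{p_3}=0$. Thus all defects vanish. Along the link between $p$ and $h_\kappa(p_\kappa)$, the function $\xi_{\kappa+2}$ changes by $-y_{|p_{\kappa+2}|}\le0$. $\square$

## 3 Universality

For an integer matrix $M$ with $n$ columns, let

$$Y(M):=\{y\in\mathbb R^n: y\ge0,\ My=0\},\qquad \langle M\rangle:=n+\sum_{i,j}\lceil\log_2(|M_{ij}|+1)\rceil .$$

Every pointed rational cone is linearly isomorphic to some $Y(M)$, by passing to slack variables. The *slack* of an inequality $ax\ge\beta$ at a point $x$ is $ax-\beta$.

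**Theorem 4.** *For every integer matrix $M$ with $n$ columns there is a cubic graph with $O(\langle M\rangle)$ edges whose antifactor polytope $P$ has a point $\hat x$ and vertices $x^1,\dots,x^n$ such that*

$$\{(ax^1-\beta,\dots,ax^n-\beta):\ ax\ge\beta\text{ is valid for }P\text{ and tight at }\hat x\}=Y(M).$$

*Moreover, the face lattice of $Y(M)$, with its order reversed, is an interval of the face lattice of $P$.*

*Proof.* We first rewrite $My=0$ as an addition system. Introduce a variable $z$ with the equation $z+z=z$. For each nonzero entry $M_{ij}$, produce $2y_j,4y_j,\dots$ by doubling, as far as the binary expansion of $|M_{ij}|$ requires. For each nonzero row, start two running sums at $z$. Collect the terms with positive coefficients in one and those with negative coefficients in the other. If the final sums are $w$ and $w'$, add the equation $w+z=w'$.

The system has size $O(\langle M\rangle)$. Projection onto $y_1,\dots,y_n$ is a linear isomorphism from its cone of nonnegative solutions to $Y(M)$.

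Form a network from the web of this system by adding the arcs $(s_i,p)$ and $(p,t_i)$ for all $i$ and all nodes $p$. Take $k=1$. The *basic paths* are the paths $s_i\,p\,t_i$, together with the paths $s_i\,p\,q\,t_i$ for which $(p,q)$ is a link of class other than $i$. Let $\hat x\in Q$ be the average of the basic paths. For each variable $y_j$, let $x^j$ be the vertex of $Q$ formed by the triangle $Z_j$ and the path from $s_1$ through $(-1,1,0)$ to $t_1$. These two are disjoint.

Let $\mathcal N$ be the cone of affine functions on $Q$ that are nonnegative and vanish at $\hat x$. Let $\mathcal L\supseteq\mathcal N$ be the space of affine functions on $Q$ that vanish on all basic paths. We claim that $f\mapsto(f(x^j))_j$ is injective on $\mathcal L$ and maps $\mathcal N$ onto the cone of nonnegative solutions.

On $Q$, each $\lambda_i$ is the flow out of $s_i$, and the total flow out of the sources is 1. So every $f\in\mathcal L$ can be written as $\sum_ea_ex_e$, the sum being over the arcs. Put $\pi_i(p):=a_{(s_i,p)}$. The basic paths give

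$$a_{(p,t_i)}=-\pi_i(p),\qquad a_e=\Delta_i(e)\ \text{ for every link $e$ of class other than $i$}.$$

All defects therefore vanish, and the vector $y$ of Lemma 3(a) solves the system. By (3), $f(x^j)=a(Z_j)=y_j$. In particular $y\ge0$ when $f\in\mathcal N$.

If $y=0$, then Lemma 3(a) shows that each $\xi_\kappa$ is constant. In that case $a_e=\Delta_1(e)=\Delta_2(e)=\Delta_3(e)$ on every link, and $f$ vanishes on $Q$. This proves injectivity.

Conversely, let $y$ be a nonnegative solution, and take $\pi$ from Lemma 3(b). Define

$$c_{(s_i,p)}:=\pi_i(p),\qquad c_{(p,t_i)}:=-\pi_i(p),\qquad c_e:=\max_l\Delta_l(e)\ \text{ for inner arcs }e. \tag{4}$$

For $x\in Q_i$, flow conservation gives

$$cx=\sum_{e\text{ inner}}(c_e-\Delta_i(e))\,x_e\ \ge\ 0, \tag{5}$$

with equality if every inner arc used by $x$ is $i$-tight. So the function $cx$ belongs to $\mathcal N$, and by (3) it takes the value $y_j$ at $x^j$. The claim follows.

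The faces of $Q$ that contain $\hat x$ correspond, in reverse order, to the faces of $\mathcal N$. Now use Lemma 2(a) to identify $Q$ with a face of $P$. The statement about face lattices follows. The slack of a valid inequality that is tight at $\hat x$ restricts to a member of $\mathcal N$. Every member of $\mathcal N$ arises in this way: extend it to an affine function on $P$, and add a large multiple of the slack of an inequality that defines the face $Q$. $\square$

The polytope $P$ need not be full-dimensional, so the coefficients of a facet need not be unique. Its slacks are unique up to scaling, and so the following statements apply to every way of writing the facet.

**Corollary 5.** *The following hold for antifactor polytopes of cubic graphs.*

*(a) For all positive integers $w_1,\dots,w_n$ there is a graph with $O(\sum_j\log(1+w_j))$ edges and a facet whose slacks at $n$ of the antifactors are in the ratio $w_1:\dots:w_n$.*

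*(b) For all large $m$ there is a graph with at most $m$ edges and a facet such that every integral inequality defining it has a coefficient of absolute value $2^{\Omega(m)}$.*

*(c) The face lattice of every rational polytope is an interval in the face lattice of one of these polytopes.*

*Proof.* On $P$, the slack of a valid inequality that is tight at $\hat x$ is a nonnegative combination of slacks of facets through $\hat x$. So if $Y(M)$ is a ray, the slack vector of some facet spans it. For (a), use the equations $y_j=w_jy_{n+1}$.

For (b), use $y_{j+1}=2y_j$ for $1\le j<n$. An integral inequality $ax\ge\beta$ that defines the resulting facet has slack at least 1 at $x^1$. It therefore has slack at least $2^{n-1}$ at $x^n$, and so $\|a\|_1\ge2^{n-1}$. The graph has $O(n)$ edges.

For (c), take $Y(M)$ isomorphic to the cone of nonnegative affine functions on the given polytope. $\square$

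Carr and Parekh separate over $\mathcal{GF}$ by sorting the edges at each vertex. Separation over the integer hull turns out to be as hard as linear programming.

**Corollary 6.** *Deciding whether a rational point lies in the antifactor polytope of a cubic graph is P-complete under logspace reductions.*

*Proof.* The problem is in P by [8] and the equivalence of optimization and separation [11]. Feasibility of $Bz=b$, $z\ge0$ is P-hard [7]. It is equivalent to the existence of $y\in Y(M)$ with $y_1>0$, where $M=(-b\mid B)$.

Apply Theorem 4. Let $m$ be the number of edges and $q$ the number of basic paths, so that $q\hat x$ is integral. Put
$$x:=\hat x-\varepsilon(x^1-\hat x),\qquad \varepsilon:=2^{-m^2}/q .$$
By Cramer's rule, $P$ is described by integral inequalities with coefficients at most $m!$ in absolute value. Those that are not tight at $\hat x$ have slack at least $1/q$ there, so they hold at $x$. One that is tight at $\hat x$ fails at $x$ exactly when it has positive slack at $x^1$. Hence $x\notin P$ if and only if some $y\in Y(M)$ has $y_1>0$. The graph and the point can be written down in logarithmic space, and P is closed under complement. $\square$

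## 4 Chvátal rank

Large coefficients do not by themselves give a superlinear rank. We need a facet for which every integral approximation, over exponentially many scales, is substantially wrong. The next definition makes this precise.

Let $\gamma>0$, $\ell\ge1$ and $L\ge2\ell$. We call a 0/1 polytope $P$ *$(\gamma,\ell,L)$-resistant* if there are a point $\hat x\in P$ and an integral vector $d$ such that

1. $\hat x+d/2\in P$, and $\hat x-\varepsilon d\notin P$ for all $\varepsilon>0$;
2. every integral vector $a$ with $\ell\le ad\le L$ satisfies $\operatorname{loss}(a):=a\hat x-\min_{x\in P}ax\ge\gamma$.

Part (b) of the following lemma adapts Lemma 3 of Rothvoß and Sanità [17].

**Lemma 7.** *(a) If $Q$ is $(\gamma,\ell,L)$-resistant and embeds in a 0/1 polytope $P$, then $P$ is $(\gamma,\ell,L)$-resistant.*

*(b) Let $P$ be $(\gamma,\ell,L)$-resistant. Let $R$ be a polytope with integer hull $P$ that is defined by inequalities $ax\ge\beta$ with $a$ integral and $\|a\|_1\le\ell$. Then the rank of $R$ exceeds $\gamma\ln(L/2\ell)$.*

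*Proof.* (a) Use the point $T\hat x+t$ and the vector $Td$. The line through this point in this direction lies in the affine hull of the face, so it meets $P$ only inside the face. This gives property 1. The loss of $a$ on $P$ is at least the loss of the integral vector $T^\top a$ on $Q$, which gives property 2.

(b) Put $x(\varepsilon):=\hat x-\varepsilon d$ and $\varepsilon_0:=\gamma/2\ell$. Say that an integral vector $a$ *separates at* $\varepsilon$ if $ax(\varepsilon)<\min_{x\in P}ax$. Equivalently, $\varepsilon\,ad>\operatorname{loss}(a)$.

Suppose that $a$ separates at some $\varepsilon\in(0,\varepsilon_0]$. We claim that $ad>2\ell$. Otherwise $1\le ad\le2\ell$, and some positive integer multiple $a'$ of $a$ has $\ell\le a'd\le2\ell$. This gives the contradiction $\gamma\le\operatorname{loss}(a')<\varepsilon\,a'd\le\gamma$.

Property 1 implies $\|d\|_\infty\le2$. So the inequalities defining $R$ have $ad\le2\ell$, and the claim shows that $x(\varepsilon_0)\in R$. The claim also gives

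$$\varepsilon\,ad>\gamma\quad\text{whenever $a$ separates at some }\varepsilon\in[\gamma/L,\varepsilon_0]. \tag{6}$$

Indeed, this follows from property 2 if $ad\le L$, and from $\varepsilon\ge\gamma/L$ if $ad>L$.

Let $\varepsilon_t:=\varepsilon_0(1+1/\gamma)^{-t}$. Suppose that $x(\varepsilon_t)\in R^{(t)}$ and $\varepsilon_{t+1}\ge\gamma/L$. Let $ax\ge\beta$ be valid for $R^{(t)}$, with $a$ integral. If $a$ does not separate at $\varepsilon_{t+1}$, then $ax(\varepsilon_{t+1})\ge\min_{x\in P}ax\ge\lceil\beta\rceil$. If it does, then by (6),

$$ax(\varepsilon_{t+1})=ax(\varepsilon_t)+\frac{\varepsilon_{t+1}\,ad}{\gamma}>\beta+1 .$$

In both cases $x(\varepsilon_{t+1})$ satisfies the rounded inequality, so it lies in $R^{(t+1)}$. Finally, $\varepsilon_t\ge\gamma/L$ for all $t\le\gamma\ln(L/2\ell)$, and $x(\varepsilon_t)\notin P$. $\square$

Our facet will encode the ternary expansion of a number. Given bits $b_0,\dots,b_{n-1}$, define

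$$\bar\theta_n:=0,\qquad 3\bar\theta_j=\bar\theta_{j+1}+b_j\quad(0\le j<n). \tag{7}$$

Then $0\le\bar\theta_j\le1/2$ for all $j$. We need bits for which no integer sequence of moderate size comes close to solving a scaled copy of (7).

**Lemma 8.** *For every $n\ge3$ there is a string $b\in\{0,1\}^n$ such that all integers $u_0,\dots,u_n,\theta_0,\dots,\theta_n$ with $n\le u_0\le2^{n/4}$ satisfy*

$$|\theta_n|+\sum_{j=0}^{n-1}\Big(|u_{j+1}-u_j|+|\theta_{j+1}+b_ju_{j+1}-3\theta_j|\Big)>\frac n{20}. \tag{8}$$

*Proof.* Put $\tau:=n/20$. Suppose that (8) fails for a string $b$ and some integers as above. Write $\alpha_j:=u_{j+1}-u_j$ and $\beta_j:=\theta_{j+1}+b_ju_{j+1}-3\theta_j$.

We have $|u_j-u_0|\le\tau$ for all $j$. From $\theta_j=(\theta_{j+1}+b_ju_{j+1}-\beta_j)/3$, backward induction gives $|\theta_j-u_0\bar\theta_j|\le\tau$. Thus every $\theta_j$ lies in the interval $I:=[-\tau,\,u_0/2+\tau]$. Its length is at most $0.6u_0$, whereas every $u_j$ is at least $0.95u_0$.

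It follows that $u_0,\theta_0,\alpha,\beta$ determine $b$. They determine all the $u_j$ directly. Once $\theta_j$ is known, only one value of $b_j$ can place $\theta_{j+1}=3\theta_j+\beta_j-b_ju_{j+1}$ in $I$.

There are at most $2^{n/4}$ choices for $u_0$, and at most $0.6u_0+1\le2^{n/4}$ choices for $\theta_0$. The number of vectors $(\alpha,\beta)\in\mathbb Z^{2n}$ of $\ell_1$-norm at most $\tau$ is at most

$$32^{\tau}\sum_{z\in\mathbb Z^{2n}}32^{-\|z\|_1}=2^{n/4}\Big(\frac{33}{31}\Big)^{2n}<2^{n/2}.$$

So fewer than $2^n$ strings fail. $\square$

By Lemma 8, an integral objective of moderate size must make errors of total size $\Omega(n)$ somewhere in the network. These count towards its loss only if a flow of value $k$ can collect many of them at once. We therefore lay out the recurrence on a square grid, in such a way that each commodity can cover all of its links with $O(\sqrt n)$ paths.

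**Lemma 9.** *Let $r$ be sufficiently large, let $n:=r^2-1$, and let $1\le k\le r/300$. There is a network with $O(r^2)$ arcs for which $Q$ is $(10^{-7}kr,\ 2^{n/8},\ 2^{n/4}-n)$-resistant.*

*Proof.* Take $b$ from Lemma 8 and $\bar\theta$ from (7).

**Cells.** List the points of $\{0,\dots,r-1\}^2\times\{0\}$ as $g_0,\dots,g_n$ along a Hamiltonian path of the grid. Thus $g_j$ and $g_{j+1}$ differ by one in a single coordinate $\kappa(j)\in\{1,2\}$. For each $j$, *cell $j$* is a copy of the web of the system

$$y_2+y_2=y_3,\qquad y_2+y_3=y_4,\qquad y_1+y_2=y_5 .$$

It has 69 links. Apply Lemma 3(b) to the solution $(1,\bar\theta_j,2\bar\theta_j,3\bar\theta_j,1+\bar\theta_j)$, and add $g_j$ to the resulting potential. This defines a potential $\bar\pi$ on all cells, with associated functions $\bar\xi_\kappa$.

For $j<n$ and $\kappa=\kappa(j)$, add three links of class $\kappa$, called *bridges*. They join

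$$h_\kappa(0),\ h_\kappa(1),\ h_\kappa(4)\ \text{ in cell }j\qquad\text{to}\qquad h_\kappa(0),\ h_\kappa(1),\ h_\kappa(2+3b_j)\ \text{ in cell }j+1,$$

respectively. Add one more link, of class 1, between $o$ and $h_1(2)$ in cell $n$.

A change in coordinate $\kappa$ of a potential does not affect $\xi_\kappa$. By (7), the added links therefore have defect zero under $\bar\pi$. Direct each added link of class $\kappa$ so that $\bar\xi_{\kappa+2}$ does not increase along it. Now every link of class other than $i$ is $i$-tight for $\bar\pi$.

Cell $j$ *owns* its 69 links and the bridges to cell $j+1$, and cell $n$ owns the last link. Number the links owned by each cell with distinct numbers from $1,\dots,72$. Both ends $p$ of a link owned by cell $j$ satisfy $\|\bar\pi(p)-g_j\|_\infty\le3$. Each node meets at most 75 links.

**Paths.** Let $w_1:=(1,0,0)$, $w_2:=(0,1,0)$ and $w_3:=(-1,-1,0)$. Coordinate $i$ of $w_i$ exceeds each of its other coordinates by one.

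Fix $i$ and partition the links of class other than $i$ into groups. Two links are in the same group if they have the same number and the positions $g_j$ of their owners differ by an integer multiple of $12w_i$. Let $N_i$ be the number of groups. Fewer than $2r$ lines parallel to $w_i$ meet the grid, so $N_i\le72\cdot12\cdot2r$. Each group has at most $r$ links, and each cell owns a link of class other than $i$. Hence

$$r\le N_i\le1728\,r .$$

Order each group in the direction $w_i$. Add a new arc from $s_i$ to the tail of its first link, from the head of each link to the tail of the next, and from the head of its last link to $t_i$. Along a new inner arc, $\bar\pi$ changes by $tw_i+z$ with $t\ge12$ and $\|z\|_\infty\le6$. So this arc is $i$-tight.

We have obtained $N_i$ arc-disjoint paths from $s_i$ to $t_i$. Let $D_i$ be the set of their arcs. It contains every link of class other than $i$, and all of its inner arcs are $i$-tight for $\bar\pi$. At most 75 arcs of $D_i$ enter any inner node, because each is a link with that head or immediately precedes a link with that tail. The network consists of the arcs in $D_1\cup D_2\cup D_3$, of which there are $O(r^2)$.

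**The point and the direction.** Put $\eta_i:=k/N_i\le1/300$ and $\hat x^i:=\eta_i\chi^{D_i}$. This is a flow of value $k$ that sends at most $1/4$ through each inner node. Let $\hat x\in Q$ be the average of $\hat x^1,\hat x^2,\hat x^3$, each taken with its $\lambda$-coordinates. Let $d$ be the incidence vector of the triangle $Z_1$ in cell 0, with $\lambda$-coordinates zero. Then $\hat x^i+d/2\in Q_i$ for each $i$, and so $\hat x+d/2\in Q$.

Define $c$ from $\bar\pi$ by (4). By (5), $cx\ge0$ on $Q$ and $c\hat x=0$. By (3), $cd=1$. Hence $\hat x-\varepsilon d\notin Q$ for all $\varepsilon>0$, and property 1 holds.

**The loss.** Let $a$ be integral, with $2^{n/8}\le ad\le2^{n/4}-n$. For each $i$, linear programming duality gives

$$W_i:=\max\{az: z\text{ a circulation on }D_i,\ \|z\|_\infty\le1\}=\min_{\pi_i}\sum_{e\in D_i}|a_e-\Delta_i(e)|.$$

Here $\pi_i$ ranges over the real functions on all nodes, including the terminals, and $\Delta_i(e)$ is its increase along $e$. By total unimodularity we may choose an integral minimizer $\pi_i$. Let $z^i$ be a maximizer. Then $\hat x^i-\eta_iz^i\in Q_i$. With $W:=W_1+W_2+W_3$ we obtain

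$$\operatorname{loss}(a)\ \ge\ \frac13\sum_i\eta_iW_i\ \ge\ \frac{kW}{5184\,r}. \tag{9}$$

It remains to bound $W$ from below. Consider the integral potential $\pi=(\pi_1,\pi_2,\pi_3)$. A link $e$ of class $\kappa$ lies in both $D_{\kappa+1}$ and $D_{\kappa+2}$, and its defect is at most $|a_e-\Delta_{\kappa+1}(e)|+|a_e-\Delta_{\kappa+2}(e)|$. So the defects of all links sum to at most $W$.

Let $\rho_j$ be the total defect of the 69 links of cell $j$. Let $\sigma_j$ be the total defect of the other links that cell $j$ owns. Let $y^j$ be the integral vector that Lemma 3(a) extracts from $\pi$ in cell $j$, and put $u_j:=y^j_1$ and $\theta_j:=y^j_2$.

For $j<n$, compare the second and third bridges with the first. By Lemma 3(a),

$$|u_{j+1}-u_j|\le4\rho_j+4\rho_{j+1}+\sigma_j,\qquad |y^{j+1}_{2+3b_j}-y^j_4|\le4\rho_j+4\rho_{j+1}+\sigma_j .$$

The equations within the cells give

$$|y^j_4-3\theta_j|\le24\rho_j,\qquad |y^{j+1}_{2+3b_j}-\theta_{j+1}-b_ju_{j+1}|\le12\rho_{j+1}.$$

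The last link gives $|\theta_n|=\sigma_n$. Adding up, the left side of (8) is at most $52\sum_j\rho_j+2\sum_j\sigma_j\le52W$.

By (3), we also have $|ad-u_0|\le W$. For large $r$ we have $2^{n/8}\ge2n$, so either $W>n$ or $n\le u_0\le2^{n/4}$. In the second case Lemma 8 gives $52W>n/20$. In both cases $W>n/1040$, and (9) yields $\operatorname{loss}(a)\ge10^{-7}kr$. $\square$

We can now put the pieces together.

**Theorem 10.** *There is a constant $\delta>0$ such that the following holds for all sufficiently large $m$ and all integers $1\le k\le\delta\sqrt m$. There is an instance with at most $m$ edges, of the form described in Lemma 1, whose factor polytope $P$ has this property: every polytope with integer hull $P$ that is defined by inequalities with integer coefficients at most $2^{\delta m}$ in absolute value has Chvátal rank at least*

$$\delta\,k\,m^{3/2}.$$

*For $k=1$ we may instead take $P$ to be the antifactor polytope of a cubic graph with at most $m$ edges.*

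*In particular, over unit-capacity instances with at most $m$ edges, the largest Chvátal rank of $\mathcal{GF}$ is $\Theta(m^2)$. Over antifactor instances on cubic graphs it is $\Omega(m^{3/2})$.*

*Proof.* For $k\le r/300$, Lemmas 1 and 2(a) turn the network of Lemma 9 into instances with at most $Cr^2$ edges, where $C$ is an absolute constant. Take $r:=\lfloor\sqrt{m/C}\rfloor$, so that $n=\Theta(m)$. For small enough $\delta$ and large $m$ we have $k\le r/300$ and $m2^{\delta m}\le2^{n/8}$. By Lemma 7, the rank exceeds

$$10^{-7}kr\,\ln\frac{2^{n/4}-n}{2^{n/8+1}}=\Omega(kr^3)=\Omega(km^{3/2}).$$

Decreasing $\delta$ if necessary gives the stated bound. The coefficients of $\mathcal{GF}$ lie in $\{0,\pm1\}$. Taking $k=\lfloor\delta\sqrt m\rfloor$ gives rank $\Omega(m^2)$, and (F1) gives the matching upper bound. $\square$

The theorem applies equally to $\mathcal{GF}$ strengthened by the blossom inequalities of [3], whose coefficients also lie in $\{0,\pm1\}$. The slowness is a feature of rounding and not of branching. For the instance of Lemma 1 with $k=1$, fixing the six edges at $v_1$ and $v_2$ leaves a totally unimodular system. So six steps of lift-and-project produce the integer hull.

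## 5 Which degree sets are responsible

Lemma 2(b) shows that nothing above is special to the set $\{0,2,3\}$. Together with the classical theory, it tells us exactly when these phenomena occur, provided that perfect matching constraints are available. The first two parts below are consequences of known results.

**Theorem 11.** *Let $\mathcal A$ be a family of degree sets with gaps of length at most one, and suppose that $\{1\}\in\mathcal A$. Consider the unit-capacity instances whose degree sets belong to $\mathcal A$.*

*(a) If all members of $\mathcal A$ are intervals, then $\mathcal{GF}$ has rank at most one.*

*(b) If every member is an interval or a parity interval, then the factor polytope is described by inequalities with integer coefficients at most 4 in absolute value, and $\mathcal{GF}$ has rank $O(m)$.*

*(c) Otherwise Theorem 4, Corollaries 5 and 6, and the case $k=1$ of Theorem 10 hold for these instances in place of cubic antifactor instances, with constants depending on $\mathcal A$. In particular, coefficients of size $2^{\Omega(m)}$ and rank $\Omega(m^{3/2})$ both occur.*

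*Proof.* In case (a) there are no inequalities (1), and (F3) applies directly.

For (b), consider each vertex $v$ whose set is not an interval. Introduce an integer variable $z_v$ with
$$x(\delta(v))+2z_v=\max A_v,\qquad 0\le z_v\le(\max A_v-\min A_v)/2 .$$
The enlarged system satisfies the hypothesis of (F3). In the description of its integer hull, substitute $z_v=(\max A_v-x(\delta(v)))/2$ and multiply by two. Each edge has two ends, so the resulting coefficients are integers of absolute value at most 4. The bound on the rank follows from (F2).

For (c), choose a member of $\mathcal A$ that is neither an interval nor a parity interval, and use Lemma 2(b) in place of Lemma 2(a) in each proof. $\square$

## 6 Conclusion

We have shown that the facets which Carr and Parekh observed beyond the blossom inequalities are the first members of a universal family. Any complete description of the general factor polytope must encode arbitrary rational linear systems, even for antifactors of cubic graphs. This does not rule out a description whose coefficients are defined recursively or implicitly. It does rule out, in general, reaching the hull in $o(m^2)$ rounds of rounding from $\mathcal{GF}$, or from any other relaxation in the edge variables with integer coefficients of size $2^{o(m)}$.

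Some questions remain. For antifactors of cubic graphs, the worst-case rank lies between $\Omega(m^{3/2})$ and $O(m^2)$, and we have not determined its order. Our instances of quadratic rank use two vertices with gaps, and we do not know whether one would suffice. Finally, the bit string of Lemma 8 is obtained by counting, and an explicit choice would make the instances of Theorem 10 explicit as well.

## References

[1] A. Bockmayr, F. Eisenbrand, M. Hartmann, and A. S. Schulz. On the Chvátal rank of polytopes in the 0/1 cube. *Discrete Applied Mathematics*, 98:21–27, 1999.

[2] J. Buresh-Oppenheim, N. Galesi, S. Hoory, A. Magen, and T. Pitassi. Rank bounds and integrality gaps for cutting planes procedures. *Theory of Computing*, 2:65–90, 2006.

[3] R. Carr and O. Parekh. A 1/2-integral relaxation for the general factor problem. Technical Report TR-2005-001, Mathematics and Computer Science, Emory University, 2005.

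[4] G. Cornuéjols. General factors of graphs. *J. of Comb. Theory, Series B*, 45:185–198, 1988.

[5] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. on Optimization*, 17:806–821, 2006.

[6] A. Del Pia. A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube. arXiv:2609.32210, 2026.

[7] D. Dobkin, R. J. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8:96–97, 1979.

[8] S. Dudycz and K. Paluch. Optimal general matchings. arXiv:1706.07418v3, 2021.

[9] J. Edmonds and E. Johnson. Matching: A well-solved class of integer linear programs. In *Combinatorial Structures and their Applications*, New York, 1970. Gordon and Breach.

[10] F. Eisenbrand and A. S. Schulz. Bounds on the Chvátal rank of polytopes in the 0/1-cube. *Combinatorica*, 23:245–261, 2003.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

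[12] A. Itai. Two-commodity flow. *J. of the ACM*, 25:596–611, 1978.

[13] Y. Kobayashi. Optimal general factor problem and jump system intersection. *Mathematical Programming*, 210:591–610, 2025.

[14] L. Lovász. The factorization of graphs, II. *Acta Math. Acad. Sci. Hungar.*, 23:223–246, 1972.

[15] M. Nägele, C. Nöbel, and R. Zenklusen. On the complexity of the odd-red bipartite perfect matching polytope. arXiv:2603.18232, 2026.

[16] G. Pap. A TDI description of restricted 2-matching polytopes. In *Integer Programming and Combinatorial Optimization*, LNCS 3064, pages 139–151. Springer, 2004.

[17] T. Rothvoß and L. Sanità. 0/1 polytopes with quadratic Chvátal rank. *Operations Research*, 65:212–220, 2017. Lemma numbering as in arXiv:1204.4753.

[18] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[19] A. Sebő. General antifactors of graphs. *J. of Comb. Theory, Series B*, 58:174–184, 1993.

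[20] S. Shao and C. Xu. Strongly polynomial combinatorial reductions for weighted general factors and valuated jump system intersection. arXiv:2612.45404.

[21] S. Shao and S. Živný. Real-weighted general factors on subcubic graphs. *Mathematical Programming*, 2026. arXiv:2301.11761.

[22] J. Szabó. Good characterizations for some degree constrained subgraphs. *J. of Comb. Theory, Series B*, 99:436–446, 2009.
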